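# Calibration of the full-sample bootstrap average for predicting extreme values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full-sample bootstrap replicates of the extreme value estimator of a tail probability are normally used for constructing confidence intervals. We ask what their average achieves. We show that the high quantile obtained by inverting the average is exceeded by a future observation with probability asymptotically equivalent to the nominal one. This holds for every real tail index, and it continues to hold at levels where the usual quantile estimator is exceeded too often by an unbounded factor. We also find the level at which calibration is lost. If $k$ upper order statistics out of $n$ are used and the nominal probability is $p$, then the critical order of $\log\{k/(np)\}$ is $k^{2/3}$ for a positive tail index and $k^{1/3}$ otherwise. At the critical order, the limiting ratio of the true probability to the nominal one is obtained in closed form.

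## 1 Introduction

An insurer who sets a reserve from past claims $X_1,\dots,X_n$ may have either of two questions in mind. (1) How close is the reserve to the upper $p$th quantile of the claim distribution? (2) Does the next claim $X_{n+1}$ exceed the reserve with probability $p$? These questions are different when $p$ is small, because underestimating the quantile adds much more to the exceedance probability than overestimating it removes. We call a reserve *calibrated* if the ratio of its exceedance probability to $p$ tends to one.

Litvinova and Silvapulle (2020) studied the first question for the moment estimators $\hat x(p)$ of a high quantile and $\hat p(x)$ of a tail probability. They proved that the full-sample bootstrap is consistent; see de Haan and Zhou (2024) for related results. The purpose of this paper is to show that their bootstrap replicates $\hat p^*(x)$ also answer the second question. It suffices to average the replicates and solve $E^*\hat p^*(x)=p$ for $x$.

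Plug-in quantiles are well known to be exceeded too often. Exact corrections are available in transformation families, and approximate ones for parametric extreme value models with unknown shape (Gerrard and Tsanakas 2011; McRobie 2013; Jewson et al. 2025). Averaging over resamples is also an old idea (Harris 1989; Breiman 1996; Fushiki et al. 2005). At a fixed level in a regular model, Hall et al. (1999) found that predictive likelihood methods do not improve the order of the coverage error of the plug-in method.

Three lines of semiparametric work are close to ours. Hall et al. (2002) showed, for regularly varying tails, that prediction limits can be extrapolated exponentially far without serious error. Padoan and Rizzelli (2025) established the relative accuracy of plug-in and Bayesian predictive tails for tail index $\gamma>-1/2$, within the range in which the plug-in tail probability is consistent. Pasche et al. (2025) obtained conservative prediction limits from upper confidence bounds for a quantile; see also arXiv:2612.44624.

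Our contribution is to establish calibration beyond the range of consistency, for all $\gamma$, and to find where it ends. Let $k$ be the number of upper order statistics used, and let $L=\log\{k/(np)\}$. The ranges compare as follows.

| Tail index | Range of the theory for $\hat p$ and its bootstrap | Bootstrap average is calibrated for |
|---|---|---|
| $\gamma>0$ | $L=o(k^{1/2})$ | $L=o(k^{2/3})$ |
| $\gamma=0$ | $L=o(k^{1/4})$ | $L=o(k^{1/3})$ |
| $-1/2<\gamma<0$ | $L+(\log k)/(2\gamma)\to-\infty$ | $L=o(k^{1/3})$ |
| $\gamma\le-1/2$ | excluded | $L=o(k^{1/3})$ |

None of the orders in the last column can be enlarged. The method does not require the sign of $\gamma$ to be known.

Bootstrap consistency does not yield these results, because they are determined by rare events. Most of the exceedance probability comes from samples with an unusually light tail. Given such a sample, most of the bootstrap average comes from resamples with an unusually heavy tail. We therefore tilt the sample in one direction and the resample in the opposite direction. The first tilt is that of Cramér (1938), and the second is that of Efron (1981) and Johns (1988). When they are applied together, the resample behaves like a typical one, and the estimators need to be expanded only near the true parameter.

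Section 2 contains the notation and conditions, Section 3 the main results, and Section 4 some examples. The proofs are in the Supplementary materials that follow.

## 2 Notation, assumptions, and preliminaries

Let $X_1,\dots,X_{n+1}$ be independent with continuous distribution function $F$, and let $\bar F=1-F$. Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of the first $n$ variables. Write $\gamma_+=\max(\gamma,0)$, $\gamma_-=\min(\gamma,0)$, and $\varphi_\gamma(s)=(e^{\gamma s}-1)/\gamma$. Expressions of this type are defined by continuity at $\gamma=0$.

Let $H_n$ and $M_n$ be the mean and the mean square of $\log X_{n-i,n}-\log X_{n-k,n}$ $(0\le i<k)$. The moment estimators (Dekkers et al. 1989; de Haan and Ferreira 2006, Chapters 3 and 4) are
$$\hat\gamma_-=1-\tfrac12(1-H_n^2/M_n)^{-1},\quad \hat\gamma=H_n+\hat\gamma_-,\quad \hat b=X_{n-k,n},\quad \hat a=\hat bH_n(1-\hat\gamma_-).$$
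Let $p_n$ be the nominal probability, $d_n=k/(np_n)$, and $L=\log d_n$. The estimators of the high quantile and of the tail probability are
$$\hat x=\hat b+\hat a\,\varphi_{\hat\gamma}(L),\qquad \hat p(x)=(k/n)\{1+\hat\gamma(x-\hat b)_+/\hat a\}_+^{-1/\hat\gamma}.$$
If $\hat b\le0$ or $M_n=H_n^2$, we set $\hat x=\hat b$ and $\hat p(x)=(k/n)I(x<\hat b)$.

A star marks a statistic computed, with the same $k$, from $n$ draws with replacement from $X_1,\dots,X_n$. Let $P^*$ and $E^*$ denote bootstrap probability and expectation. Define the *bootstrap average* and its quantile by
$$\bar p(x)=E^*\hat p^*(x),\qquad \bar x=\inf\{x:\bar p(x)\le p_n\}.$$
For a statistic $\tilde x$, let
$$\mathcal R(\tilde x)=P(X_{n+1}>\tilde x)/p_n,$$
where the probability is over all $n+1$ observations. Thus $\tilde x$ is calibrated if $\mathcal R(\tilde x)\to1$.

Let $w_\gamma(d)=d^{-\gamma}\int_1^ds^{\gamma-1}\log s\,ds$. As $d_n\to\infty$, $w_\gamma(d_n)$ is equivalent to $L/\gamma$, $L^2/2$, or $d_n^{-\gamma}/\gamma^2$ according as $\gamma$ is positive, zero, or negative. The existing theory for $\hat p$ assumes that $w_\gamma(d_n)=o(k^{1/2})$ (de Haan and Ferreira 2006, Theorem 4.4.1; Litvinova and Silvapulle 2020, Theorem 3.5). We do not assume this. Let $\beta=2/3$ if $\gamma>0$, and $\beta=1/3$ if $\gamma\le0$.

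**Condition A.** $k\to\infty$, $k/n\to0$, $L\to\infty$, and $L=O(k^\beta)$.

**Condition B.** There are $\gamma\in\mathbb R$ and positive sequences $a=a_n$, $b=b_n$, $\eta=\eta_n$ such that, with $g(s)=b+a\varphi_\gamma(s)$:

(i) $|\log\{(n/k)\bar F(g(s))\}+s|\le\eta$ for all $s\ge-2$;

(ii) $a=\gamma b$ if $\gamma>0$, and $a/b\le\eta$ if $\gamma\le0$;

(iii) $\eta\,[k^{1/2}+\min\{w_\gamma(d_n),(kL)^{1/2}\}]\to0$.

Part (i) takes the place of a second-order condition with a negative second-order parameter. Part (ii) controls the bias caused by the logarithms in $H_n$ and $M_n$. Part (iii) is the usual requirement $k^{1/2}\eta\to0$ when $w_\gamma(d_n)=O(k^{1/2})$. Under Condition A, it always holds if $k^{2/3}\eta\to0$.

## 3 Asymptotic calibration of the bootstrap average

The first theorem records the failure of the usual estimator.

**Theorem 3.1.** *Suppose that Conditions A and B hold. If $w_\gamma(d_n)/k^{1/2}\to\infty$, then $\mathcal R(\hat x)\to\infty$. If $\gamma\ge0$ and $w_\gamma(d_n)/k^{1/2}\to w<\infty$, then $\liminf\mathcal R(\hat x)\ge\exp\{(1+\gamma^2)w^2/2\}$.*

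Averaging over resamples removes this failure.

**Theorem 3.2.** *Suppose that Conditions A and B hold for some $\gamma\in\mathbb R$, and that $L=o(k^\beta)$. Then $\mathcal R(\bar x)\to1$.*

Next, we consider the critical order. For $\gamma<0$, let $\alpha=-1/\gamma$ and
$$m_2=\frac{\alpha(\alpha^2+3\alpha+4)}{(\alpha+2)(\alpha+3)(\alpha+4)},\qquad m_3=\frac{2\alpha(5\alpha^4+\alpha^3-2\alpha^2+14\alpha+36)}{(\alpha+2)(\alpha+3)\cdots(\alpha+6)}.$$
Both numbers are positive.

**Theorem 3.3.** *Suppose that Conditions A and B hold, and that $L/k^\beta\to\ell\in[0,\infty)$. Then*
$$\mathcal R(\bar x)\to\begin{cases}\exp\{(\gamma^3+3\gamma^2+6\gamma+5)\ell^3/(3\gamma^3)\}&(\gamma>0),\\[2mm] \dfrac{6+4c}{6+3c}\exp(5c^2/24)&(\gamma=0),\\[3mm] \exp\{m_3(2\ell/m_2)^{3/2}/6\}&(\gamma<0),\end{cases}$$
*where $c\ge0$ solves $c(1+c/8)^3=\ell^3$.*

Each limit exceeds one when $\ell>0$. Hence, under Conditions A and B, $\bar x$ is calibrated if and only if $L=o(k^\beta)$, and its error at the critical order is always on the unsafe side. The exponential factors come from the skewness of the influence function of $\hat\gamma$ when $\gamma\ge0$, and of the estimated end point when $\gamma<0$.

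Calibration is an unconditional property. The theorems do not say that $\bar F(\bar x)/p_n$ is close to one for the sample at hand. They also refer to the exact bootstrap expectation, and we do not study its Monte Carlo approximation.

## 4 Application to some standard distributions

Suppose that $\bar F=\bar F_0\{1+O(\bar F_0^{\,\epsilon})\}$ in the right tail for some $\epsilon>0$. Here $\bar F_0(x)$ is a constant multiple of $x^{-1/\gamma}$, $e^{-x/a}$, or $(x_F-x)^{-1/\gamma}$ with $x_F>0$, according as $\gamma$ is positive, zero, or negative. Define $g$ by $\bar F_0(g(s))=(k/n)e^{-s}$. Then B(i) and B(ii) hold with $\eta$ of order $(k/n)^\epsilon$, $1/\log(n/k)$, and $(k/n)^{\min(\epsilon,-\gamma)}$, respectively.

This covers the Student, Fréchet, exponential, and beta distributions in the simulation study of Litvinova and Silvapulle (2020). It does not cover the normal distribution, which their Theorem 3.5 also excludes.

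The gain is largest for short tails. For the uniform distribution on $(0,1)$, take $p_n=1/n$ and $k^3\log k=o(n^2)$. The proof of Theorem 3.1 shows that $\mathcal R(\hat x)$ is at least of order $k^{1/2}$, whereas $\mathcal R(\bar x)\to1$. For beta$(1,2)$, which has $\gamma=-1/2$, Theorem 3.1 gives $\mathcal R(\hat x)\to\infty$ as soon as $np_n\to0$.

Quite ordinary values of $(n,k,p_n)$ can lie outside the usual range. If $\gamma=0$, $n=1000$, $k=100$, and $p_n=0.0005$, then $w_0(d_n)/k^{1/2}=1.4$. Substituting these values into the limits gives at least $2.6$ for $\mathcal R(\hat x)$ and about $1.4$ for $\mathcal R(\bar x)$. These figures are asymptotic approximations, not finite-sample bounds.

# Supplementary materials

Throughout, Conditions A and B hold and $n$ is large. The letter $C$ denotes a positive constant that may change from line to line.

## S1 Some known results

**(K1)** *Bernstein's inequality.* If $S$ is a sum of independent variables bounded in absolute value by $M$, and $\operatorname{var}S\le v$, then $P\{|S-ES|>(2v\lambda)^{1/2}+2M\lambda\}\le2e^{-\lambda}$ for $\lambda>0$.

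**(K2)** *Sakhanenko's (1984) inequality, for bounded summands.* There is an absolute constant $c_0>0$ such that a sum $S$ as in (K1), with variance $\varsigma^2$, can be coupled with a standard normal $Z$ so that
$$E\exp(c_0|S-ES-\varsigma Z|/M)\le1+\varsigma/M.$$
The quantile coupling minimizes the expectation of every convex function of the difference, so we may use that coupling. Then $Z$ is a measurable function of $S$, its law, and an independent uniform variable. Hence (K2) may also be applied conditionally.

**(K3)** For $\alpha>0$, let $\Psi(v)=E(Z-v)_+^\alpha$. This function is continuous and strictly decreasing. Further, $\Psi(v)\sim|v|^\alpha$ as $v\to-\infty$, and $\Psi(v)\sim C_\alpha v^{-\alpha-1}e^{-v^2/2}$ as $v\to\infty$, with $C_\alpha>0$.

## S2 Preliminary lemmas

Let $\xi_i=-\log\{(n/k)\bar F(X_i)\}$, which has density $(k/n)e^{-s}$ on $s>-\log(n/k)$. Put
$$\nu f=\int f(s)e^{-s}ds,\qquad \nu_nf=k^{-1}\sum_{i\le n}f(\xi_i),\qquad \nu^*f=k^{-1}\sum_{i\le n}f(\xi_i^*).$$
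Define $\psi(s)=0$ for $s\le0$. For $s>0$, define
$$\sigma\psi(s)=\begin{cases}\gamma(s-1)+s^2/2-2s+1&(\gamma\ge0),\\ \alpha(\alpha+1)\{1-(2\alpha+3)(1-e^{\gamma s})+\frac12(\alpha+2)^2(1-e^{\gamma s})^2\}&(\gamma<0),\end{cases}$$
where $\sigma>0$ is chosen so that $\nu\psi^2=1$. Let $\kappa=\nu\psi^3$. The identities $\int_0^\infty s^je^{-s}ds=j!$ and $\int_0^\infty(1-e^{\gamma s})^je^{-s}ds=j!/\{(\alpha+1)\cdots(\alpha+j)\}$ give $\nu\psi=0$ and
$$\sigma^2=1+\gamma^2,\quad\sigma^3\kappa=2(\gamma^3+3\gamma^2+6\gamma+5)\quad(\gamma\ge0);\qquad \kappa=m_3/m_2^{3/2}\quad(\gamma<0).\tag{1}$$

We centre the bootstrap statistics at the *true* parameters. Let $\Delta^*=|\hat\gamma^*-\gamma|+|\hat a^*/a-1|+|\hat b^*-b|/a$, and
$$D^*=\begin{cases}k^{1/2}(\hat\gamma^*-\gamma)/\sigma&(\gamma\ge0),\\ k^{1/2}\{\hat b^*-\hat a^*/\hat\gamma^*-g(\infty)\}/(a\sigma)&(\gamma<0).\end{cases}$$

### S2.1 The two tilts

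Let $t=t_n\ge0$ be any sequence such that
$$t=O(k^{1/6}),\qquad(1+t)k^{1/2}\eta\to0.\tag{2}$$
Put $h=tk^{-1/2}$, $\omega=\kappa t^3/(6k^{1/2})$, $\tau=\log^3k$, and
$$\psi_0(s)=\psi(s)I(s\le\tau),\qquad\pi(s)=e^{h\psi_0(s)}I(s\le\tau).$$
Note that $0\le\omega=O(1)$, $\sup|\psi_0|=O(\tau^2)$, and $h\tau^2\to0$. Let $K=Ee^{-h\psi_0(\xi_1)}$ and $\bar\pi=n^{-1}\sum\pi(\xi_i)$. Let $J$ be the number of $\xi_i$ that exceed $\tau$.

Define a probability $Q$ as follows. The $\xi_i$ are independent, with density $e^{-h\psi_0}/K$ relative to their original law. Given the sample, the $n$ bootstrap draws are independent, and each selects $\xi_i$ with probability proportional to $\pi(\xi_i)$ (uniformly, if $\bar\pi=0$). We write $Q^*$ and $E_Q^*$ for conditioning on the sample. Under both $P$ and $Q$, the sample and the resample each carry an independent uniform variable for use in (K2).

Let $N=k^{1/2}\nu_n\psi_0$ and $N^*=k^{1/2}\nu^*\psi_0$. The two likelihood ratios are
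$$\Lambda=K^ne^{tN},\qquad\Lambda^*=\bar\pi^ne^{-tN^*}.$$
More precisely, $\Lambda=dP/dQ$ on the sample, and for every $f\ge0$,
$$E^*f\ge E_Q^*(\Lambda^*f),\quad\text{with equality if }J=0.\tag{3}$$

Since $\nu\psi_0^j=\nu\psi^j+O(k^{-10})$ for fixed $j$, and $kh^4=O(k^{-1/3})$, Taylor expansion gives
$$n(K-1)=\tfrac12t^2-\omega+O(k^{-1/3}),\quad tE_QN=-t^2+3\omega+O(k^{-1/3}),\quad\operatorname{var}_QN=1+O(k^{-1/3}).\tag{4}$$
Because $n\ge k$, the first expansion also holds for $n\log K$ and $n(1-1/K)$.

Let $\lambda$ range over the integers from $\lambda_0=\lceil\log^2k\rceil$ to $\lambda_1=\lfloor k^{3/4}\rfloor$, and put $\delta=(\lambda/k)^{1/2}\le k^{-1/8}$. We say that a statement holds *at level $\lambda$* if it fails with $Q$-probability at most $k^Ce^{-3\lambda}$. This permits union bounds over polynomially many statements. The $O$ and $o$ terms below have nonrandom bounds that are uniform in $\lambda$.

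**Lemma S1.** *At level $\lambda$, $J\le6\lambda/\tau$ and $n(\bar\pi-1)=O(t^2+\lambda)$. Further, let $f$ vanish outside $(-1,\tau]$, and put $\|f\|_2^2=\nu f^2$. Then, at level $\lambda$ and with constants not depending on $f$,*
$$|\nu_n(\pi f)-\nu f|+|\nu^*f-\nu f|=O(\|f\|_2\delta+\|f\|_\infty\delta^2).$$

*Proof.* We have $Q(J\ge j)\le(2ke^{-\tau})^j\le e^{-j\tau/2}$, which gives the first claim. Next,
$$n(\bar\pi-1)=\sum\{e^{h\psi_0(\xi_i)}-1\}-J.\tag{5}$$
The sum has mean $n(1/K-1)$ and variance $O(t^2)$, so the second claim follows from (K1). In particular, $K$ and $\bar\pi$ are both $1+O(\delta)$.

The two tilts cancel in the mean, so that $E_Q\nu_n(\pi f)=\nu f/K$. Since $|\nu f|\le C\|f\|_2$, (K1) gives the bound for $\nu_n(\pi f)$. Applied to $f^2$, this bound gives $\nu_n(\pi f^2)=O\{(\|f\|_2+\|f\|_\infty\delta)^2\}$. Given the sample, $\nu^*f$ has mean $\nu_n(\pi f)/\bar\pi$ and variance at most $\nu_n(\pi f^2)/(k\bar\pi)$. A conditional application of (K1) completes the proof. ∎

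**Lemma S2.** *At level $\lambda$, $\Delta^*=O(\delta)$ and $D^*=N^*+O(k^{-1/4}\lambda+k^{1/2}\eta)$.*

*Proof.* Write $\varphi=\varphi_{\gamma_-}$. For $j=0,1,2$, let
$$f_{j,r}(s)=\varphi^j(s-r)I(r<s\le\tau),\qquad\mu_j=\int_0^\infty\varphi^j(s)e^{-s}ds.$$
Then $\nu f_{j,r}=e^{-r}\mu_j+O(k^{-10})$ for $|r|<1$, and Lemma S1 gives $\nu^*f_{j,0}=\mu_j+O(\delta)$.

Fix a large constant $C_1$. For $|r|\le2C_1\delta$, the function $f_{j,r}-f_{j,0}$ has $\|\cdot\|_2$ norm $O(\delta^{1/2})$ and supremum norm $O(\tau^2)$. Apply Lemma S1 when $r$ is a multiple of $1/k$, and use monotonicity in $r$ between these points. This gives
$$\nu^*f_{j,r}=\nu^*f_{j,0}-r\mu_j+O(\delta^{3/2})\qquad(|r|\le C_1\delta).$$
Let $T=\xi^*_{n-k,n}$ and $u_j=\nu^*f_{j,T}$. No resampled point exceeds $\tau$, so $T\le r$ if and only if $\nu^*f_{0,r}\le1$. Therefore
$$T=\nu^*f_{0,0}-1+O(\delta^{3/2})=O(\delta),\qquad u_j-\mu_j=\nu^*(f_{j,0}-\mu_jf_{0,0})+O(\delta^{3/2})=O(\delta).\tag{6}$$

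By B(i), an observation with $\xi_i>-1$ equals $g(s)$ for some $s$ with $|s-\xi_i|\le\eta$. Thus $\hat b^*=g(T')$ with $|T'-T|\le\eta$. Let $q=ae^{\gamma T'}/g(T')$. By B(ii), $q=\gamma$ if $\gamma>0$, and $0<q=O(\eta)$ otherwise. In both cases, for $s\ge T'$,
$$\log\{g(s)/g(T')\}=\log\{1+q\varphi_\gamma(s-T')\}=q\,[\varphi(s-T')+O\{\eta\varphi^2(s-T')\}],$$
and the left side lies between $0$ and $q\varphi(s-T')$.

The function $\varphi$ is 1-Lipschitz on $[0,\infty)$, and $\nu^*\{(1+|s|^3)I(-1<s\le\tau)\}=O(1)$ by Lemma S1. Hence $H_n^*=q\{u_1+O(\eta)\}$ and $M_n^*=q^2\{u_2+O(\eta)\}$. Put $\Gamma=1-\frac12(1-u_1^2/u_2)^{-1}$. Up to errors $O(\eta)$, we obtain
$$\hat\gamma^*=\gamma_+u_1+\Gamma,\qquad\hat a^*/a=e^{\gamma T}u_1(1-\Gamma),\qquad(\hat b^*-b)/a=\varphi_\gamma(T),$$
and, if $\gamma<0$,
$$\{\hat b^*-\hat a^*/\hat\gamma^*-g(\infty)\}/a=e^{\gamma T}\{u_1u_2/(2u_1^2-u_2)-\alpha\}.$$
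These four expressions are smooth near $(T,u_1,u_2)=(0,\mu_1,\mu_2)$, where they equal $\gamma,1,0,0$. Since $\eta=o(\delta)$, it follows that $\Delta^*=O(\delta)$.

Finally, expand the first expression if $\gamma\ge0$, and the last if $\gamma<0$. Neither has a linear term in $T$. By (6), the linear terms in $u_1$ and $u_2$ add up to $\sigma\nu^*\psi_0+O(\delta^{3/2})$. The quadratic terms are $O(\delta^2)$, and $k^{1/2}\delta^{3/2}\le k^{-1/4}\lambda$. ∎

Put $\varepsilon=1/\tau+(1+t)k^{1/2}\eta/\lambda_0$. By (2), $\varepsilon\lambda_0\to0$.

**Lemma S3.** *Under $Q$ there are standard normal variables $Z$, determined by the sample, and $Z'$, independent of the sample, such that at level $\lambda$,*
$$\log\Lambda=tZ-\tfrac12t^2+2\omega+O(\varepsilon\lambda),\qquad J=O(\varepsilon\lambda),\qquad\nu_n\psi_0^2\le2,\tag{7}$$
$$\log\Lambda^*=-tZ'-\tfrac12t^2+\omega+O(\varepsilon\lambda),\qquad D^*=Z+Z'+O\{\varepsilon\lambda/(1+t)\},\tag{8}$$
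$$|Z|+|Z'|+|D^*|+k^{1/2}\Delta^*=O(\lambda^{1/2}).\tag{9}$$

*Proof.* Apply (K2) to $N$, with $M=C\tau^2k^{-1/2}$. By (4), $N-E_QN=Z+O(k^{-1/3}\lambda)$. Substitution in $\log\Lambda=n\log K+tN$ gives the first part of (7). The other two parts follow from Lemma S1.

The sum in (5) differs from $tN$ by a sum with variance $O(kh^4)$ and summands $O(h^2\tau^4)$. By (K1), (4), and the bound on $J$,
$$n(\bar\pi-1)=tZ-\tfrac12t^2+\omega+O(\varepsilon\lambda).$$
The same expansion holds for $n\log\bar\pi$, because $(t^2+\lambda)^2/n=O(k^{-1/4}\lambda)$.

Let $N_\pi=k^{1/2}\nu_n(\pi\psi_0)$. It has mean $O(k^{-9})$, and $N_\pi-N$ has variance $O(h^2)$ and summands $O(h\tau^4k^{-1/2})$. Thus $N_\pi=Z+O(k^{-1/3}\lambda)$. Also, $N_\pi=O(\lambda^{1/2})$ by Lemma S1. Given the sample, $N^*$ therefore has mean and variance
$$N_\pi/\bar\pi=Z+O(k^{-1/3}\lambda),\qquad\nu_n(\pi\psi_0^2)/\bar\pi-(N_\pi/\bar\pi)^2/n=1+O(\delta).$$
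A conditional application of (K2) yields a conditionally standard normal $Z'$ such that $N^*=Z+Z'+O(k^{-1/3}\lambda)$. Now (8) and (9) follow from (2), Lemma S2, and the normal tail bound. ∎

### S2.2 Removal of exceptional samples

Let $A_\lambda$ be the event on which (7)–(9) hold, with fixed constants. These events increase with $\lambda$, and $Q(A_\lambda^c)\le e^{-2\lambda}$.

Let $W$ be the least $\lambda\in[\lambda_0,\lambda_1]$ such that $Z^2\le\lambda$ and $Q^*(A_j^c)\le e^{-j}$ for all $\lambda\le j\le\lambda_1$. Put $W=\infty$ if there is no such $\lambda$. Then $W$ is determined by the sample, and Markov's inequality gives
$$Q(W>\lambda)\le e^{-\lambda/2}+\sum_{j\ge\lambda}e^{-j}\le2e^{-\lambda/2}.\tag{10}$$
If $W<\infty$, then $Q^*(A_W)>0$. Hence (7), which involves only the sample, holds with $\lambda=W$.

Put $S^*=(n/k)\hat p^*$ and $\bar S=E^*S^*$. Thus $\bar x\le x$ if and only if $\bar S(x)\le e^{-L}$. Let $\mathcal G=\{W<\infty,\ \bar x\ge g(-1)\}$.

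**Lemma S4.** *(a) $\mathcal R(\bar x)=e^LE_Q\{\Lambda\,(n/k)\bar F(\bar x);\mathcal G\}+o(1)$.*

*(b) If $W=\lambda_0$, then $0\le\bar S(x)-E_Q^*\{\Lambda^*S^*(x);A_{\lambda_1}\}\le e^{-2L}$ for all $x$.*

*Proof.* (a) Since $S^*(x)=1$ for $x<\hat b^*$, we have $P^*(\hat b^*\le\bar x)\ge1/2$. Therefore
$$\bar F(\bar x)\le2E^*\bar F(\hat b^*),\qquad P\{\bar x<g(-1)\}\le2P\{\hat b^*<g(-1)\}.$$
As in Csörgő and Mason (1989), $\bar F(\hat b^*)$ has the law of $V_{\lceil nV'_{k+1,n}\rceil,n}$, where $V_{i,n}$ and $V'_{i,n}$ are the order statistics of two independent uniform samples. Since $EV_{j,n}^2\le2j^2/n^2$, the second moment of $(n/k)\bar F(\bar x)$ is bounded.

The number of observations above $g(-1)$ is binomial with mean $\{e+o(1)\}k$. If this number is at least $2k$, then the corresponding number in the resample is binomial with mean at least $2k$. Two Chernoff bounds give $P\{\hat b^*<g(-1)\}\le2e^{-k/C}$.

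Next, $E_Q\Lambda^2=(KEe^{h\psi_0(\xi_1)})^n=e^{O(1+t^2)}$. By (10) and the Cauchy–Schwarz inequality, $P(W=\infty)\le e^{-\lambda_1/5}$. Since $L=o(\lambda_1)$, the same inequality shows that $\mathcal G^c$ contributes $o(1)$ to $\mathcal R(\bar x)=e^LE\{(n/k)\bar F(\bar x)\}$.

(b) Here $J=0$ by (7), so (3) is an equality. Moreover,
$$E_Q^*\Lambda^{*2}\le\exp\Big[\sum\{\pi(\xi_i)+1/\pi(\xi_i)-2\}\Big]\le e^{4t^2}.$$
Hence $E_Q^*(\Lambda^*;A_{\lambda_1}^c)\le e^{2t^2-\lambda_1/2}\le e^{-2L}$. The claim follows because $S^*\le1$. ∎

## S3 Proofs of the theorems

Theorem 3.2 is the case $\ell=0$ of Theorem 3.3.

### S3.1 Proof of Theorem 3.3 for $\gamma\ge0$

Let $\theta(y)=\sigma y/(\gamma k^{1/2})$ if $\gamma>0$, and $\theta(y)=y^2/(2k^{1/2})$ if $\gamma=0$. Define $y_0>0$ and $t$ by
$$y_0+\tfrac12\theta(y_0)^2=L,\qquad t=\theta(y_0).$$
Then $y_0\asymp L$, $t^2\le2L$, and $t\asymp w_\gamma(d_n)/k^{1/2}=O(k^{1/6})$. Hence (2) holds. On $[0,3L]$ we have $\theta=O(t)$, $\theta'=o(1)$, and $t\theta'=O(1)$.

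If $\gamma=0$, then $y_0^3/k\to c$. If $\gamma>0$, then $y_0\sim L$, and we put $c=0$. In both cases $t\theta'(y_0)\to c/2$. In view of (1), it suffices to prove that
$$\mathcal R(\bar x)=e^\omega(1+2c/3)/(1+c/2)+o(1).\tag{11}$$

Put $U=Z+Z'$. We first show that on $A_\lambda$, uniformly in $1\le y\le3L$,
$$-\log S^*(g(y))=y-\theta(y)U+R^*+O(\varepsilon\lambda),\qquad R^*\ge0.\tag{12}$$
Note that $g(y)>\hat b^*$ by (9).

If $\gamma>0$, then $1+\hat\gamma^*\{g(y)-\hat b^*\}/\hat a^*=e^{\gamma y}\{1+O(\delta)\}$. The left side of (12) is therefore $\gamma y/\hat\gamma^*+O(\delta)=y-\theta(y)D^*+O(L\delta^2+\delta)$. By (8), (12) holds with $R^*=0$.

If $\gamma=0$, let $y'=\{g(y)-\hat b^*\}/\hat a^*=y\{1+O(\delta)\}$. The left side of (12) equals $y'-\theta(y')D^*+R^*$, where
$$R^*=\frac{D^{*2}}k\int_0^{y'}\frac{s^2\,ds}{1+\hat\gamma^*s},\tag{13}$$
with $R^*=\infty$ if $\hat\gamma^*y'\le-1$. Replacing $y'$ by $y$ in the first two terms costs $O(L\delta+t\delta\lambda^{1/2})=O(\varepsilon\lambda)$. This proves (12).

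Now write $y=y_0+tZ-r$. If $1\le y\le3L$, then (8) and (12) give, on $A_\lambda$,
$$e^L\Lambda^*S^*(g(y))=\exp[r+\omega+\{\theta(y)-t\}U-R^*+O(\varepsilon\lambda)].\tag{14}$$
On $\mathcal G$, define $B_n$ by $\bar x=g(y_0+tZ-B_n)$. By B(i), (7), and Lemma S4(a),
$$\mathcal R(\bar x)=E_Q[\exp\{B_n+2\omega+O(\varepsilon W)\};\mathcal G]+o(1).\tag{15}$$

*Step 1: the limit of $B_n$.* Fix $r$, and consider samples for which $W=\lambda_0$ and $Z$ lies in a fixed bounded set. Then $y\sim y_0$ and $\theta(y)-t=cZ/2+o(1)$. On $A_{\lambda_0}$ we have $R^*=\{c/3+o(1)\}\{U+o(1)\}^2$.

For $\lambda>\lambda_0$, the event $A_\lambda\setminus A_{\lambda-1}$ has $Q^*$-probability at most $e^{1-\lambda}$, and (14) is at most $e^{o(\lambda)}$ on it. These events together contribute $o(1)$. By Lemma S4(b) and dominated convergence, uniformly over these samples,
$$e^L\bar S(g(y))=e^{r+\omega}\mathcal I(Z)+o(1),$$
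where
$$\mathcal I(z)=E\exp\Big\{\frac{cz(z+Z')}2-\frac{c(z+Z')^2}3\Big\}=\Big(1+\frac{2c}3\Big)^{-1/2}\exp\Big\{\frac{(1+c/2)^2z^2}{2(1+2c/3)}-\frac{z^2}2\Big\}.$$
Since $\bar S$ is monotone, it follows that $Q(\mathcal G)\to1$ and that $B_n+\omega+\log\mathcal I(Z)\to0$ in $Q$-probability. Also,
$$E_Q\{1/\mathcal I(Z)\}=(1+2c/3)/(1+c/2).$$
Thus (11) follows if the integrand in (15) is uniformly integrable.

*Step 2: uniform integrability.* Let $\rho\in(0,1)$ be small and $C_1\ge1$ be large. In the estimates leading to (16), $C$ depends on neither. Put
$$r_1=C_1(1+\varepsilon W),\qquad r=(\tfrac12-\tfrac14\rho)Z^2+r_1,\qquad y=y_0+tZ-r.$$
We claim that $B_n\le r+2$ on $\mathcal G$. If $y<1$, this follows from $\bar x\ge g(-1)$. Suppose therefore that $y\ge1$. Since $tZ-Z^2/4\le t^2$, we have $y+r_1\le3L$. In particular, $\varepsilon W\le3L/C_1$. Also, $Z^2/4\le y_0+tZ$ gives $Z^2\le CL$.

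Let $\mathcal A=A_W\cap\{|U-\rho Z|\le1\}$. Since $W\ge\max(Z^2,\lambda_0)$,
$$Q^*(\mathcal A)\ge\tfrac23e^{-(1-\rho)^2Z^2/2}-e^{-W}\ge\tfrac12e^{-(1-\rho)^2Z^2/2}.$$
On $\mathcal A$ we have $|D^*|\le\rho|Z|+1+C\varepsilon W/(1+t)$. If $\gamma=0$, then $L^3=O(k)$ and $L^2=O(tk^{1/2})$, so that $|\hat\gamma^*|y'\le C(\rho+1/C_1)+o(1)\le1/2$. Hence (13) gives
$$R^*\le CL^3D^{*2}/k\le C(\rho^2Z^2+1+\varepsilon W).$$
The final bound on $R^*$ is trivial if $\gamma>0$.

Next, we have
$$|\theta(y)-t|\le C|Z|+o(1)r,\qquad\{\theta(y)-t\}Z\ge-\tfrac12Z^2-Cr_1.$$
The first inequality follows from the bounds on $\theta'$. For the second, there are three cases. If $Z\le0$, then $y\le y_0$ and the product is nonnegative. If $Z\ge2t$, then $\theta(y)-t\ge-Z/2$. If $0<Z<2t$, then $y\ge y_0-r_1$, and we use $t\theta'=O(1)$.

Integrating (14) over $\mathcal A$ and using (3), we obtain
$$\log\{e^L\bar S(g(y))\}\ge\{\tfrac14\rho-C\rho^2-o(1)\}Z^2+\{1-C\rho-o(1)\}r_1-C(|Z|+1+\varepsilon W).\tag{16}$$
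Choose first $\rho$ and then $C_1$ so that the right side is positive for all $Z$ and $W$. Then $\bar x>g(y)$, and the claim follows.

The integrand in (15) is therefore at most $C\exp\{(\frac12-\frac14\rho)Z^2+C\varepsilon W\}I(W<\infty)$. By (10) and Hölder's inequality, this has a bounded moment of some order greater than one. ∎

### S3.2 Proof of Theorem 3.3 for $\gamma<0$

Put $x(v)=g(\infty)+a\sigma k^{-1/2}v$ and $\zeta=\{\sigma/(\alpha k^{1/2})\}^\alpha$. Then $x(v)=g(s)$ if and only if $v<0$ and $e^{-s}=\zeta(-v)^\alpha$. By B(i), $\bar F(x(v))=0$ for $v\ge0$. Define $V$ and $v_n$ by
$$\bar x=x(V),\qquad\zeta\Psi(v_n)=e^{-L}.$$
By B(i) and Lemma S4(a),
$$\mathcal R(\bar x)=\{1+o(1)\}E_Q\{\Lambda(-V)_+^\alpha;\mathcal G\}/\Psi(v_n)+o(1).\tag{17}$$

By passing to subsequences, we may suppose that $v_n$ has a limit in $[-\infty,\infty]$.

*Case I: $\lim v_n<\infty$.* Then $L=O(\log k)$ and $\ell=0$. Take $t=0$ and $s_n=1+|v_n|$.

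*Case II: $v_n\to\infty$.* Take $t=v_n$ and $s_n=1/t$. By (K3), $t^2\le2L$ and $t^2=2L+O(\log k)$. Since $\Psi(t)\asymp\{k^{1/2}/w_\gamma(d_n)\}^\alpha$, we also have $t=O\{w_\gamma(d_n)/k^{1/2}\}$.

In both cases (2) holds and $\omega\to\kappa(2\ell)^{3/2}/6$. It suffices to prove that $\mathcal R(\bar x)=e^\omega+o(1)$.

Define
$$G_r(z)=e^{-tz-t^2/2}(z+t-v_n-rs_n)_+^\alpha/\Psi(v_n),\qquad\Theta=e^{t^2/2}\Psi(v_n).$$
By (K3), $\Theta\asymp s_n^\alpha$ in Case I and $\Theta\asymp t^{-\alpha-1}$ in Case II. It follows that, for all $r$ and $z$,
$$\Theta\ge k^{-C},\qquad G_r(z)\le k^Ce^{|r|}(1+|z|)^\alpha.\tag{18}$$
Further, $E_QG_r(Z')=\Psi(v_n+rs_n)/\Psi(v_n)$ converges, locally uniformly in $r$, to a continuous function $\chi(r)$. In Case II, $\chi(r)=e^{-r}$. In Case I, $\omega=0$, $\chi(0)=1$, and $\chi$ is strictly decreasing near zero.

Let $S_0(v)=\zeta(D^*-v)_+^\alpha$ and $S_1=\min(1,S_0)$. On $A_\lambda$, the definition of $\hat p^*$ gives
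$$S^*(x(v))=\min\big[1,\{e^{O(\delta)}S_0(v)\}^{1+O(\delta)}\big].$$
Consider separately $S_0\ge e^{-3L}$ and $S_0<e^{-3L}$. Since $L\delta=O(\varepsilon\lambda)$, we obtain, for all $v$,
$$e^{-C\varepsilon\lambda}S_1(v)-e^{-2L}\le S^*(x(v))\le e^{C\varepsilon\lambda}S_1(v)+e^{-2L}.\tag{19}$$
The additive terms contribute at most $e^{-2L}$ to $\bar S$, because $E_Q^*\Lambda^*\le1$.

*Step 1: samples with $W=\lambda_0$.* Fix $r$, and put $v=Z+v_n-t+rs_n$. By (8), on $A_\lambda$,
$$e^L\Lambda^*S_0(v)=e^{\omega+O(\varepsilon\lambda)}G_{r+O(\varepsilon\lambda)}(Z').$$
By (9) and (18), this is at most $e^{o(\lambda)}$. Hence the events $A_\lambda\setminus A_{\lambda-1}$ with $\lambda>\lambda_0$ together contribute $o(1)$ to its conditional expectation.

On $A_{\lambda_0}$ we have $S_0(v)\le C\zeta(\log k+s_n)^\alpha\to0$, so that $S_1=S_0$. Also, (18) and the Cauchy–Schwarz inequality give $E_Q^*\{G_{r'}(Z');A_{\lambda_0}^c\}\to0$, uniformly for bounded $r'$. Therefore, by (19) and Lemma S4(b),
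$$e^L\bar S(x(v))=e^\omega\chi(r)+o(1)$$
uniformly on $\{W=\lambda_0\}$. By monotonicity,
$$V=Z+v_n-t+\{\omega+o(1)\}s_n$$
uniformly on this event. In particular, $\zeta(-V)_+^\alpha\to0$ there, so the event is contained in $\mathcal G$. By (7), on the same event,
$$\Lambda(-V)_+^\alpha/\Psi(v_n)=e^{2\omega+o(1)}G_{\omega+o(1)}(-Z).$$
By (10) and (18), its contribution to (17) is $e^{2\omega}\chi(\omega)+o(1)=e^\omega+o(1)$.

*Step 2: the remaining samples.* It suffices to show that, on $\mathcal G$,
$$\Lambda(-V)_+^\alpha/\Psi(v_n)\le e^{o(W)}.\tag{20}$$
Indeed, (10) then shows that $\mathcal G\cap\{W>\lambda_0\}$ contributes $o(1)$ to (17).

By (3) and (19), for $v\ge V$ and any event $\mathcal A\subset A_W$,
$$E_Q^*\{\Lambda^*S_1(v);\mathcal A\}\le2e^{C\varepsilon W}\zeta\Psi(v_n).\tag{21}$$
First take $v=V$ and $\mathcal A=A_W\cap\{-1\le Z'\le0\}$, for which $Q^*(\mathcal A)\ge1/4$. By (8),
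$$\min\{1/\zeta,\,(Z-1-C\varepsilon W-V)_+^\alpha\}\le\Theta e^{o(W)}.$$
On $\mathcal G$ we have $(-V)_+^\alpha\le e/\zeta$, $|Z|\le W^{1/2}$, and $\Theta\ge e^{-o(W)}$. Whichever term attains the minimum, it follows that $(-V)_+^\alpha\le\Theta e^{o(W)}$. By (7), the left side of (20) is thus at most $e^{tZ+o(W)}$. This settles Case I.

In Case II, it remains to show that $tZ\le o(W)$ when $V<0$. Let $z=\min(Z,t)$ and $r_1=C_1(1+\varepsilon W)$, where $C_1$ is large. Suppose that $tz\ge r_1$, and let $\mathcal A=A_W\cap\{-z/2\le Z'\le-z/4\}$. Since $1/t\le z\le\min(t,W^{1/2})$,
$$Q^*(\mathcal A)\ge\frac{z\,e^{-z^2/8}}{C}-e^{-W}\ge\frac{e^{-tz/8}}{Ct}.$$
On $\mathcal A$, (8) gives $D^*\ge z/4\ge1/(4t)$ and $\Lambda^*\ge\exp(tz/4-t^2/2-C\varepsilon W)$. Applying (21) with $v=0$, and using (K3), we obtain
$$e^{tz/8}\le Ce^{C\varepsilon W},$$
where $C$ does not depend on $C_1$. This is a contradiction if $C_1$ is large enough.

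Hence $tz<r_1$. Thus either $tZ<r_1$, or $t^2<r_1$ and $tZ\le(r_1W)^{1/2}$. Since $r_1=o(W)$, (20) follows. ∎

### S3.3 Proof of Theorem 3.1

Take $t=0$, so that $Q=P$ on the sample. Let $D$ and $\Delta$ be the versions of $D^*$ and $\Delta^*$ for the original sample. On $\{J=0\}$, the proof of Lemma S2 applies with $\nu_n$ in place of $\nu^*$. Taking $\lambda=\lambda_0$, we obtain $\Delta=O_P(k^{-1/2}\log k)$ and $D=N+o_P(1)$. Thus $D$ is asymptotically standard normal.

If $\gamma>0$, then $g^{-1}(\hat x)=\hat\gamma L/\gamma+o_P(1)$. If $\gamma=0$, then $L\Delta=o_P(1)$, and so $g^{-1}(\hat x)=L+\frac12\hat\gamma L^2\{1+o_P(1)\}+o_P(1)$. In both cases, B(i) gives
$$\bar F(\hat x)/p_n=\exp[-\theta(L)\{D+o_P(1)\}+o_P(1)].$$
Since $\theta(L)\sim\sigma w_\gamma(d_n)/k^{1/2}$, both claims follow from Fatou's lemma.

If $\gamma<0$, then $\hat x\le x(D)$ whenever $\hat\gamma<0$. Hence
$$\mathcal R(\hat x)\ge P(D\le-1,\hat\gamma<0)\,e^{L-\eta}\zeta\asymp\{w_\gamma(d_n)/k^{1/2}\}^\alpha.\qquad∎$$

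## References

Breiman, L. (1996). Bagging predictors. *Machine Learning* 24, 123–140.

Cramér, H. (1938). Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Sci. Indust.* 736, 5–23.

Csörgő, S. and Mason, D. M. (1989). Bootstrapping empirical functions. *Ann. Statist.* 17, 1447–1471.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

de Haan, L. and Zhou, C. (2024). Bootstrapping extreme value estimators. *J. Amer. Statist. Assoc.* 119, 382–393.

Dekkers, A. L. M., Einmahl, J. H. J. and de Haan, L. (1989). A moment estimator for the index of an extreme-value distribution. *Ann. Statist.* 17, 1833–1855.

Efron, B. (1981). Nonparametric standard errors and confidence intervals. *Canad. J. Statist.* 9, 139–172.

Fushiki, T., Komaki, F. and Aihara, K. (2005). Nonparametric bootstrap prediction. *Bernoulli* 11, 293–307.

Gerrard, R. and Tsanakas, A. (2011). Failure probability under parameter uncertainty. *Risk Analysis* 31, 727–744.

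Hall, P., Peng, L. and Tajvidi, N. (1999). On prediction intervals based on predictive likelihood or bootstrap methods. *Biometrika* 86, 871–880.

Hall, P., Peng, L. and Tajvidi, N. (2002). Effect of extrapolation on coverage accuracy of prediction intervals computed from Pareto-type data. *Ann. Statist.* 30, 875–895.

Harris, I. R. (1989). Predictive fit for natural exponential families. *Biometrika* 76, 675–684.

Jewson, S., Sweeting, T. and Jewson, L. (2025). Reducing reliability bias in assessments of extreme weather risk using calibrating priors. *Adv. Stat. Clim. Meteorol. Oceanogr.* 11, 1–22.

Johns, M. V. (1988). Importance sampling for bootstrap confidence intervals. *J. Amer. Statist. Assoc.* 83, 709–714.

*Learning from few extremes: conformal prediction using L-moments.* Preprint, arXiv:2612.44624.

Litvinova, S. and Silvapulle, M. J. (2020). Consistency of full-sample bootstrap for estimating high-quantile, tail probability, and tail index. arXiv:2004.12639.

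McRobie, A. (2013). Probability-matching predictors for extreme extremes. arXiv:1307.7682.

Padoan, S. A. and Rizzelli, S. (2025). Statistical prediction of peaks over a threshold. arXiv:2504.04602.

Pasche, O. C., Lam, H. and Engelke, S. (2025). Extreme conformal prediction: reliable intervals for high-impact events. arXiv:2505.08578.

Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst. Mat. (Novosibirsk)* 3, 4–49.
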